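# How Much Overparameterization Does It Take to Remove Gradient Confusion?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient confusion measures how strongly the gradients of two training examples can oppose each other. Existing theory bounds it from above at weights chosen independently of the data. We ask how many parameters a model needs before *any* of its weights, trained or not, are free of confusion. For $N$ points on the sphere in $\mathbb R^d$, the logistic loss, and models whose gradients are non-vanishing and Lipschitz in the input, the answer is
$$d+(Nd)^{2/3}+(N^2d)^{2/5}$$
up to logarithmic factors. This many parameters are necessary for every balanced labeling rule, and sufficient for a halfspace. With noisy labels the answer is $d+(Nd)^{2/3}+N$. Below the threshold, no such weights in a model with $p$ parameters have confusion smaller than order $p^{-1/2}$, which untrained random features already attain up to a logarithm. Above it, we construct a network with no confusion at all.

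## 1 Introduction

Sankararaman et al. (2020) introduced gradient confusion to explain how architecture affects stochastic gradient descent (SGD). If the gradients of different examples have inner products at least $-\eta$, then SGD with a constant learning rate converges down to a noise floor proportional to $\eta$. They gave upper bounds on $\eta$ for neural networks, and observed that wider networks end training with less confusion.

This leaves open whether a large model is necessary. Training chooses the weights after seeing the data, and might arrange for the gradients of a small model to agree. Linear algebra does not forbid this. With $p\ge N$ parameters there is room for $N$ orthogonal gradients, and any number of vectors can have positive inner products even in one dimension.

We show that isoperimetry of the inputs does forbid it, and we determine the model size at which the obstruction disappears.

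**Our contributions.** All proofs are in the appendix.

- We prove a lower bound on gradient confusion that holds simultaneously at all regular weights of any smoothly parameterized model (section 3). It needs no label noise and remains valid far beyond $p=N$.
- We show that both the threshold and the amount of confusion below it are optimal up to logarithms (section 4). For $N=d$ noisy examples, fitting the data takes about $d$ parameters, removing confusion takes $d^{4/3}$, and fitting robustly takes $d^2$ (Bubeck and Sellke, 2021).
- We apply the bound to the small-weight networks of Sankararaman et al. (section 5).
- We prove a larger lower bound for the square loss, by extending the Welch bound from $p\lesssim N$ to about $p=N\sqrt d$ (section 6).

## 2 Gradient confusion at arbitrary weights

**Notations.** $\mathbb S$ is the unit sphere in $\mathbb R^d$, with uniform measure $\sigma$. We assume $d\ge3$ and $N\ge2$. The letters $c,C$ denote positive absolute constants that may change between lines. Model and loss gradients are taken with respect to the weights.

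**Preliminaries.** The examples $(x_i,y_i)$, $i\in[N]$, are drawn independently from a law $\mu$ on $\mathbb S\times\{\pm1\}$. The inputs have law $\sigma$, and each label has probability at least $1/3$. The labels are *noisy* if $\Pr[y=1\mid x]\in[0.1,0.9]$ for all $x$.

A model is a family of functions $g_w:\mathbb S\to\mathbb R$, differentiable in $w\in\mathcal W\subset\mathbb R^p$. The family may depend on $\mu$ but not on the sample. We make one assumption, whose constant $R\ge2$ enters only through a logarithm.

**(A1)** For all $w,w'\in\mathcal W$ and $x\in\mathbb S$, we have $\|w\|\le R$ and $\|\nabla g_w(x)-\nabla g_{w'}(x)\|\le R\|w-w'\|$.

Let $f_i(w)=\log(1+e^{-y_ig_w(x_i)})$, and let $K_{ij}(w)$ be the cosine between $\nabla g_w(x_i)$ and $\nabla g_w(x_j)$. The cosine between $\nabla f_i$ and $\nabla f_j$ is then $y_iy_jK_{ij}$. We use the normalized gradient confusion of Sankararaman et al. (2020, section 8),
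$$\eta(w)=\max\Big\{0,\ \max_{i\ne j}\,\big(-y_iy_jK_{ij}(w)\big)\Big\}.$$

**Definition.** A weight $w$ is *$\Lambda$-regular* if $x\mapsto\nabla g_w(x)$ is $\Lambda$-Lipschitz on $\mathbb S$ and $\|\nabla g_w(x_i)\|\ge1$ for all $i$.

The constant $1$ only fixes the scale of $g$. Some such condition is needed. For labels $\operatorname{sign}\langle v,x\rangle$, the one-parameter model $w\langle v,x\rangle$ has no confusion, but its gradient vanishes at the class boundary. Our results depend on $\Lambda$ through
$$D=\frac d{\Lambda^2},\qquad p^\star(N,D)=D+(ND)^{2/3}+(N^2D)^{2/5}.$$

**Observations in a simplified setting.** A heuristic explains the exponents. With $p$ random features, gradient cosines have size about $p^{-1/2}$. Append one more feature $\psi$ with $y_i\psi(x_i)\ge\delta$ for all $i$. This adds at least $\delta^2$ to every signed inner product, so the small margin $\delta=p^{-1/4}$ removes the confusion.

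A 1-Lipschitz function with $p\gtrsim N$ parameters can memorize labels with margin about $\sqrt{p/(Nd)}$. Equating the two margins gives $p=(Nd)^{2/3}$. For a halfspace, only the $N\delta\sqrt d$ points near the boundary need memorizing. Spending one parameter on each gives $p=(N^2d)^{2/5}$. The next section shows that no other mechanism does better.

## 3 Gradient confusion cannot be trained away in small models

**Theorem 1.** *Assume (A1) and $D=d/\Lambda^2\ge1$. If*
$$p\log(Rp)\le c\,p^\star(N,D),$$
*then with probability at least $1-2e^{-N/72}-e^{-p}$, every $\Lambda$-regular $w\in\mathcal W$ satisfies*
$$\eta(w)\ge \frac c{\sqrt p}.$$
*For noisy labels, the same holds with $p^\star+N$ in place of $p^\star$.*

The bound is uniform in $w$, so it covers every initialization and every training algorithm. It also covers linearly separable data, which a perceptron fits with $d$ parameters.

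The proof starts from an identity. Let $\Phi$ be the normalized gradient map. Let $x^+,x^-$ be nearby inputs with opposite labels, and let $z^+,z^-$ be another such pair. Then
$$\sum_{a,b\in\{\pm1\}}ab\,\langle\Phi(x^a),\Phi(z^b)\rangle=\big\langle\Phi(x^+)-\Phi(x^-),\ \Phi(z^+)-\Phi(z^-)\big\rangle. \tag{1}$$
The right side is of second order in the distances. Low confusion makes all four terms on the left almost nonnegative, so each is almost zero. Gradients that do not conflict are therefore forced to be orthogonal.

A high-dimensional sample contains no nearby points, so (1) cannot be applied to it directly. We first replace the sample by a distribution that is close to $\mu$ in relative entropy and has few conflicting pairs. Isoperimetry supplies nearby points under this distribution. Finally, we show that the resulting orthogonality requires more dimensions than the model has.

## 4 Gradient confusion vanishes above the threshold

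**Theorem 2.** *Let $L=\log(Nd)$, let $D$ be an integer with $CL\le D\le d$, and let $\Lambda'=C\sqrt{Ld/D}$. There are models satisfying (A1) with $R\le(Nd)^C$ for which the following hold with probability at least $1-C/(Nd)$.*

1. *For each even $p$ with $2D\le p\le(Nd)^2$, a random feature model with $p$ parameters has all weights $\Lambda'$-regular, with $\eta(w)\le C\sqrt{L/p}$.*
2. *For any $\mu$, a model with $p\le CL\,\big(D+(ND)^{2/3}+N\big)$ has a $\Lambda'$-regular weight with $\eta(w)=0$.*
3. *If $y=\operatorname{sign}\langle v,x\rangle$, a model with $p\le CL^2p^\star(N,D)$ has a $\Lambda'$-regular weight with $\eta(w)=0$.*

Since $d/\Lambda'^2$ equals $D$ up to a factor of order $L$, all three parts match Theorem 1 up to logarithms, including the dependence on the Lipschitz constant.

The transition is therefore abrupt. Between $p\approx D$ and the threshold, the best data-dependent weights of the best architecture improve on random features by at most a logarithmic factor. A polylogarithmic factor beyond the threshold, the confusion can be zero.

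## 5 Consequences for networks with small weights

Consider the network
$$g_W(x)=\phi(W_\beta\,\phi(W_{\beta-1}\cdots\phi(W_0x)))$$
with $p$ weights in total and operator norms $\|W_l\|\le1$. This is the setting of Sankararaman et al. (2020, section 5). Assume $\phi(0)=0$ and $|\phi'|,|\phi''|\le1$, as holds for tanh.

**Corollary 3.** *Let $0<\gamma\le1$ and $D=\gamma^2d/(\beta+3)^3\ge1$. Suppose $p\log(2p/\gamma)\le c\,p^\star(N,D)$. With the probability in Theorem 1, every $W$ with $\min_i\|\nabla g_W(x_i)\|\ge\gamma$ has a pair $i\neq j$ with*
$$\langle\nabla f_i(W),\nabla f_j(W)\rangle\le-\frac{c\gamma^2}{\sqrt p}.$$

This bounds the original, unnormalized confusion. Below the threshold, every small-weight network has either a small gradient or two conflicting ones.

## 6 The square loss needs more parameters

For the square loss, the sign of a gradient is the sign of its residual. Let $w$ be an interior point of $\mathcal W$ that interpolates the data, and suppose no two vectors $\nabla g_w(x_i)$ are parallel. An arbitrarily small move from $w$ gives any two residuals whichever signs we choose. The supremum of the normalized confusion over any neighborhood of $w$ is therefore at least $\max_{i\ne j}|K_{ij}(w)|$.

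**Theorem 4.** *Assume (A1) and $D=d/\Lambda^2\ge1$. If $p\log(Rp)\le cN\sqrt{D/\log N}$, then with probability at least $1-e^{-p}$, every $\Lambda$-regular $w$ satisfies*
$$\max_{i\ne j}|K_{ij}(w)|\ge \frac c{\sqrt p}.$$

For $N=d$ and polylogarithmic $\Lambda$, removing confusion near such a minimizer takes at least about $d^{3/2}$ parameters, against $d^{4/3}$ for the logistic loss. We do not claim that the range of $p$ in Theorem 4 is optimal.

## 7 Related work

**Connections to SGD convergence.** Khaled and Richtárik (2023) compare gradient confusion with other assumptions on the gradient noise, and Hermant et al. (2024) use an averaged gradient correlation to prove acceleration. These works derive consequences of such conditions. We know of no earlier lower bound on confusion that holds at all weights of a general overparameterized model.

**Connections to the law of robustness.** The closest work is that of Bubeck and Sellke (2021), following a conjecture of Bubeck, Li and Nagaraj (2021). They show that fitting noisy labels with a $\Lambda$-Lipschitz function takes about $Nd/\Lambda^2$ parameters. Recent extensions treat unbounded weights (Shmalo, 2026), stable classifiers (von Berg et al., 2026) and log-concave inputs (Peter, 2026).

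We borrow from Bubeck and Sellke the plan of treating one function and then a net, and the projection that trades dimension for smoothness. Their argument concerns the correlation of a scalar function with label noise. Our constraint concerns pairs of gradients, is nontrivial without noise, and has a different threshold.

**Connections to coherence and kernel conditioning.** Welch (1974) shows that $N$ unit vectors in $\mathbb R^p$ have an inner product of size $\Omega(p^{-1/2})$ when $p\le N/2$. This bound and its extension by Alon (2009) are void for $p\ge N$. Tangent kernels can have smallest eigenvalue bounded away from zero with $\tilde O(N)$ parameters (Montanari and Zhong, 2022; Bombari et al., 2022). Removing confusion can require polynomially more.

**Sources of the techniques.** Lemma A.1 adapts the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). It plays the role that containers play in Kleitman and Winston (1982). Lemma A.3 is related in spirit to work on sparse low-rank matrices (Hunter et al., 2024). Our construction uses the features of Rahimi and Recht (2007), and stores several examples in one neuron as Bubeck, Li and Nagaraj do.

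## 8 Discussion

For smooth models, a large number of parameters is necessary for low gradient confusion. When $\sqrt d\ll N\ll d^2$, the required size $(Nd)^{2/3}$ exceeds both the sample size and the dimension. It is the same for a halfspace as for purely random labels.

Our lower bounds do not cover ReLU networks, whose gradients are discontinuous. Our upper bound shows that good weights exist, and does not show that SGD finds them. These two questions remain open, as does the exact threshold for the square loss.

# Appendix

Appendices A.1–A.3 prove the three steps described in section 3. Appendix A.4 combines them into Theorems 1 and 4. Appendices A.5 and A.6 prove Theorem 2 and Corollary 3. Appendix B states the standard facts (F1)–(F4) used throughout.

## A Missing proofs

Let $\mathcal Z=\mathbb S\times\{\pm1\}$. For a law $\nu$ on $\mathcal Z$, write $\nu_\pm(A)=\nu(A\times\{\pm1\})$ and $\bar\nu=\nu_++\nu_-$. By data processing, $\mathrm{KL}(\bar\nu\|\sigma)\le\mathrm{KL}(\nu\|\mu)$.

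In A.1–A.4, $\Phi$ is a fixed $2\Lambda$-Lipschitz map from $\mathbb S$ to the unit ball of $\mathbb R^p$, and
$$K(x,x')=\langle\Phi(x),\Phi(x')\rangle,\qquad\epsilon=\frac1{4000\sqrt p}.$$
By (F1), there is an absolute constant $\kappa>0$ such that
$$\operatorname{dist}(\Phi(A),\Phi(B))\ge0.1\quad\Longrightarrow\quad\min\{\sigma(A),\sigma(B)\}\le2e^{-\kappa D}. \tag{2}$$

### A.1 From a sample to a distribution

**Lemma A.1.** *Let $\mathcal E\subset\mathcal Z^N$ be permutation invariant, with $\mu^{\otimes N}(\mathcal E)\ge e^{-P}$. Suppose that on $\mathcal E$ every example lies in $\mathcal Z_0$, and every pair of distinct examples lies in $\mathcal G\subset\mathcal Z^2$. Then there is a law $\nu$ on $\mathcal Z_0$ with*
$$\mathrm{KL}(\nu\|\mu)\le k:=\frac{6P}N,\qquad\nu^{\otimes2}(\mathcal G^c)\le\rho:=\frac{48P}{N^2}=\frac{4k^2}{3P}.$$
*If each label occurs at least $N/4$ times on $\mathcal E$, then each label has $\nu$-mass at least $1/8$.*

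*Proof.* Let $(Z_1,\dots,Z_N)$ have law $\mu^{\otimes N}$ conditioned on $\mathcal E$. Let $\nu_t$ be the conditional law of $Z_{t+1}$ given $Z_{\le t}$, and put $h_t=\mathbb E\,\mathrm{KL}(\nu_t\|\mu)$. The chain rule and exchangeability give
$$\sum_{t=0}^{N-1}h_t\le P,\qquad h_{t+1}-h_t=I(Z_{t+1};Z_{t+2}\mid Z_{\le t})\ge0.$$
Let $T=\lceil N/8\rceil\le N/2$. Monotonicity gives $h_T\le2P/N$. So some $t<T$ has $h_{t+1}-h_t\le16P/N^2$, and also $h_t\le 2P/N$.

By Markov's inequality, with probability at least $1/3$ over $Z_{\le t}$, both
$$\mathrm{KL}(\nu_t\|\mu)\le k\quad\text{and}\quad\mathrm{KL}(Q\|\nu_t^{\otimes2})\le\rho$$
hold, where $Q$ is the conditional law of $(Z_{t+1},Z_{t+2})$. Fix such a value of $Z_{\le t}$ and set $\nu=\nu_t$. Since $Q(\mathcal G)=1$, data processing gives
$$\rho\ge-\log\nu^{\otimes2}(\mathcal G)\ge\nu^{\otimes2}(\mathcal G^c).$$
For the last claim, $t<N/8$, so each label occurs at least $N/8$ times among the remaining examples. All of these have conditional law $\nu$. ∎

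### A.2 Nearby points with opposite labels

**Lemma A.2.** *Suppose $\mathrm{KL}(\bar\nu\|\sigma)\le k$ with $k>0$, and each label has $\nu$-mass at least $1/8$. Let $m=\min(k,1)/16$. There is a random pair $(X^+,X^-)$ with*
$$\operatorname{law}(X^\pm)\le\frac{\nu_\pm}m,\qquad\|X^+-X^-\|^2\le\frac{C\min(k,k^2)}d.$$

*Proof.* Let $r=C_1\min(k,\sqrt k)/\sqrt d$, with $C_1$ a large constant. Partition $\mathbb S$ into finitely many cells of diameter at most $r$. For ordered pairs of cells $a,b$ at distance at most $r$, including $a=b$, choose $\pi_{ab}\ge0$ to maximize $M=\sum\pi_{ab}$ subject to
$$\sum_b\pi_{ab}\le\nu_+(a),\qquad\sum_a\pi_{ab}\le\nu_-(b).$$
If $M\ge m$, draw $(a,b)$ with probability $\pi_{ab}/M$, and then draw $X^+\sim\nu_+(\cdot\mid a)$ and $X^-\sim\nu_-(\cdot\mid b)$. These points are within $3r$ of each other, which proves the lemma.

Suppose instead that $M<m$. Let $A$ be the union of the cells whose first constraint is slack, and $B$ the union of those whose second constraint is slack. Maximality gives $\operatorname{dist}(A,B)>r$. Also $\nu_+(A^c)\le M$ and $\nu_-(B^c)\le M$. With $G=(A\cup B)^c$, it follows that
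$$\bar\nu(A),\ \bar\nu(B)\ge1/16,\qquad\bar\nu(G)\le k/8.$$
Apply (F3) with $h=\mathbf 1_A\log(1/\sigma(A))$, and likewise for $B$. This gives $\sigma(A),\sigma(B)\ge e^{-16(k+1)}$.

If $k\ge1$, this contradicts (F1) for large $C_1$.

If $k<1$, then (F2) gives $\sigma(G)\ge cC_1k$. On the other hand, (F3) with $h=-\mathbf 1_G$ gives $\sigma(G)\le2(k+\bar\nu(G))\le3k$. This is again a contradiction for large $C_1$. ∎

### A.3 A Lipschitz map has many non-orthogonal pairs

Independent copies $V,V'$ of a unit vector in $\mathbb R^p$ satisfy $\mathbb E\langle V,V'\rangle^2=\|\mathbb EVV^\top\|_F^2\ge1/p$. This is Welch's argument, and it yields
$$\Pr\big[|\langle V,V'\rangle|>4\epsilon\big]>\frac1{2p}. \tag{3}$$
The next two lemmas gain almost a factor $D$ over (3).

**Lemma A.3.** *If $\Pr[|\langle V,V'\rangle|>4\epsilon]\le\theta\le10^{-2}$, then some unit vector $u$ satisfies*
$$\Pr[\|V-u\|\le0.2]\ge\tfrac12e^{-Cp\theta\log(1/\theta)}.$$

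*Proof.* Take $n=2000p$ further independent copies $V_j$. Set
$$S=I+\sum_{j}V_jV_j^\top,\qquad a=V^\top S^{-1}V\le1,\qquad J=\{j:|\langle V,V_j\rangle|>4\epsilon\}.$$
By the Sherman–Morrison formula and symmetry among the $n+1$ vectors,
$$\frac{\mathbb Ea}2\le\mathbb E\frac a{1+a}=\mathbb E\,V^\top(S+VV^\top)^{-1}V\le\frac p{n+1}.$$
So $\mathbb Ea\le0.001$, and also $\mathbb E|J|\le\theta n$. By Markov's inequality and Fubini's theorem, we can fix the $V_j$ so that, with probability at least $1/2$ over $V$,
$$a\le0.004\quad\text{and}\quad|J|\le s:=4\theta n.$$

Work on this event and let $S_J=I+\sum_{j\notin J}V_jV_j^\top$. Then $V^\top S_JV\le1+16n\epsilon^2=1.002$. Cauchy–Schwarz gives $V^\top S_J^{-1}V\ge0.998$. The matrix $M_J=S_J^{-1}-S^{-1}$ therefore satisfies
$$0\preceq M_J\preceq I,\qquad\operatorname{rank}M_J\le|J|,\qquad V^\top M_JV\ge0.994.$$
Hence $V$ is within $0.1$ of a unit vector in the range of $M_J$.

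This range depends on $V$ only through $J$, and its unit sphere has a $0.1$-net with at most $21^{|J|}$ points. So $V$ is within $0.2$ of a point in a fixed set of size at most
$$\sum_{j\le s}\binom nj21^j\le(21en/s)^s\le e^{Cp\theta\log(1/\theta)}.$$
The pigeonhole principle finishes the proof. ∎

**Lemma A.4.** *Let $\lambda$ be a law on $\{\|\Phi\|=1\}$ with $\lambda^{\otimes2}(|K|>4\epsilon)\le\theta\le10^{-3}$. Then*
$$1+\mathrm{KL}(\lambda\|\sigma)+p\theta\log(1/\theta)\ge cD.$$

*Proof.* We may assume the relative entropy is finite. Let $f=d\lambda/d\sigma$ and $a=2+2\,\mathrm{KL}(\lambda\|\sigma)$. The nonnegative function $f\log f-f+1$ integrates to $\mathrm{KL}(\lambda\|\sigma)$, and exceeds $(a-1)f$ where $f>e^a$. Thus $\lambda(f>e^a)\le1/2$. Conditioning on $f\le e^a$ gives a law $\lambda'$ with $\lambda'\le2\lambda$ and $\lambda'\le2e^a\sigma$.

Apply Lemma A.3 to $\Phi(X)$ with $X\sim\lambda'$, using $4\theta$ in place of $\theta$. We obtain $u$ such that $A=\{\|\Phi-u\|\le0.2\}$ has
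$$\sigma(A)\ge\tfrac14e^{-a-Cp\theta\log(1/\theta)}.$$
Let $B=\{\|\Phi-u\|\ge0.3\}$. Two unit vectors within $0.3$ of $u$ have inner product at least $0.82$, so $\lambda'(B^c)^2\le4\theta$. Hence $\lambda'(B)\ge1/2$ and $\sigma(B)\ge e^{-a}/4$. Now apply (2). ∎

### A.4 Proofs of Theorems 1 and 4

We define two events. Both require $\|\Phi(x_i)\|=1$ for all $i$.

- On $\mathcal E_1$, each label occurs at least $N/4$ times, and $y_iy_jK(x_i,x_j)\ge-\epsilon$ for all $i\ne j$.
- On $\mathcal E_2$, $|K(x_i,x_j)|\le\epsilon$ for all $i\ne j$.

**Proposition A.5.** *There is an absolute constant $c_1>0$ such that the following hold for $D\ge1$ and $P\ge10^4p$.*

*(a) If $P\le c_1\max\{D,(ND)^{2/3},(N^2D)^{2/5}\}$, then $\Pr[\mathcal E_1]\le e^{-P}$.*

*(b) If the labels are noisy and $P\le c_1N$, then $\Pr[\mathcal E_1]\le e^{-P}$.*

*(c) If $P\le c_1N\sqrt{D/\log N}$, then $\Pr[\mathcal E_2]\le e^{-P}$.*

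*Proof.* The constant $c_1$ is chosen last, and no other constant depends on it.

**Very small models.** Suppose $p\le\kappa D/8$. Cover the unit ball by at most $21^p$ balls of radius $0.1$. One of them, with center $u$, has a preimage of measure at least $21^{-p}>2e^{-\kappa D}$. By (2), the set $B=\{\|\Phi-u\|\ge0.2\}$ has $\sigma(B)\le2e^{-\kappa D}$.

On either event, two inputs outside $B$ have $K\ge0.9$. So $B$ contains a whole class on $\mathcal E_1$, and all but at most one input on $\mathcal E_2$. In both cases it contains at least $N/4$ inputs. Since $\kappa D\ge8$, this has probability at most
$$2^N(2e^{-\kappa D})^{N/4}\le e^{-\kappa ND/8}.$$
Each of the three hypotheses implies $P\le2c_1ND$, which settles this case.

From now on let $p>\kappa D/8$, and suppose the event in question has probability above $e^{-P}$. Take $\nu,k,\rho$ from Lemma A.1, with $\mathcal Z_0=\{\|\Phi\|=1\}$ and $\mathcal G$ the pairwise constraint of the event.

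**Part (a).** The inequality $P\le c_1D$ is now impossible. The other two alternatives give $k\sqrt P\le6c_1^{3/2}D$ and $k^2\sqrt P\le36c_1^{5/2}D$, respectively. Either way,
$$\min(k,k^2)\le\frac{36c_1D}{\sqrt p}. \tag{4}$$

Take two independent pairs $(X^+,X^-)$ and $(\tilde X^+,\tilde X^-)$ from Lemma A.2 and substitute them into (1). By (4), the right side is at most
$$\frac{C\Lambda^2\min(k,k^2)}d\le\frac{Cc_1}{\sqrt p}\le\epsilon.$$
Each term on the left is at least $-\epsilon$, except with probability $\rho/m^2$. When all four are, each is also at most $4\epsilon$. So the law $\lambda$ of $X^+$ satisfies
$$\lambda^{\otimes2}(|K|>4\epsilon)\le\theta:=\frac{4\rho}{m^2}=\frac{4096\max(1,k^2)}{3P}\le\frac{\max(1,k^2)}{2p}. \tag{5}$$
If $k\le1$, this contradicts (3).

If $k>1$, then $\lambda\le16\bar\nu$. Writing $f=d\bar\nu/d\sigma$, we get
$$\mathrm{KL}(\lambda\|\sigma)\le\log16+16\int f\log_+f\,d\sigma\le\log 16+16(k+1/e)\le25k.$$
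By (4), $1+25k\le Cc_1D$. By (4) and (5),
$$\sqrt\theta\le \frac k{\sqrt p}\le\frac{36c_1D}p\le\frac{288c_1}\kappa.$$
Hence $\theta\le10^{-3}$ and $p\theta\log(1/\theta)\le p\sqrt\theta\le36c_1D$. For small $c_1$ this contradicts Lemma A.4.

**Part (b).** Here $k\le6c_1$, so Pinsker's inequality gives $\|\nu-\mu\|_1\le0.05$. The measure $\mu_+\wedge\mu_-$ has mass at least $0.1$, so $\nu_+\wedge\nu_-$ has mass at least $0.05\ge m$. Draw $X^+=X^-$ from its normalization. The right side of (1) is then zero, so (5) holds with $k\le1$. This contradicts (3).

**Part (c).** The law $\bar\nu$ satisfies $\bar\nu^{\otimes2}(|K|>4\epsilon)\le\rho\le k^2/(2p)$. If $k\le1$, this contradicts (3).

If $k>1$, use $k^2\le36c_1^2D/\log N$. Together with $p>\kappa D/8$, this gives $N^{-2}\le\rho\le10^{-3}$ and
$$1+k+p\rho\log(1/\rho)\le2k^2+k^2\log N\le Cc_1^2D.$$
This contradicts Lemma A.4. ∎

**From one map to all weights.** Let $\Pi$ be the Euclidean projection onto the unit ball, and set $\Phi_w=\Pi(2\nabla g_w)$. Consider the weights whose gradient map is $\Lambda$-Lipschitz. This set does not depend on the sample, and $\Phi_w$ is $2\Lambda$-Lipschitz for each of its members. It contains an $\epsilon/(8R)$-net of size at most
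$$(1+16R^2/\epsilon)^p\le e^{Cp\log(Rp)}.$$

Let $w$ be regular and let $w'$ be a nearest net point. By (A1), $\|\nabla g_{w'}(x_i)\|\ge1/2$, so $\|\Phi_{w'}(x_i)\|=1$. Also $\|\Phi_w-\Phi_{w'}\|\le\epsilon/4$ everywhere. Hence $\langle\Phi_{w'}(x_i),\Phi_{w'}(x_j)\rangle$ is within $\epsilon/2$ of $K_{ij}(w)$.

By Hoeffding's inequality, each label occurs at least $N/4$ times, except with probability $2e^{-N/72}$. In that case, $\eta(w)\le\epsilon/2$ implies $\mathcal E_1$ for $\Phi_{w'}$. Regardless of the labels, $\max_{i\ne j}|K_{ij}(w)|\le\epsilon/2$ implies $\mathcal E_2$ for $\Phi_{w'}$.

Apply Proposition A.5 with $P=C'p\log(Rp)$, where $C'$ is a large constant. The union bound over the net is at most $e^{-p}$, which proves both theorems. ∎

### A.5 Proof of Theorem 2

In this proof, "with high probability" means with probability at least $1-Ce^{-L}$.

**Reduction to dimension $D$.** Choose a $D$-dimensional subspace, containing the unit vector $v$ in part 3, and let $x'$ be the projection of $x$ onto it. Precompose the model with $x\mapsto\Pi(2\sqrt{d/D}\,x')$. This map is $2\sqrt{d/D}$-Lipschitz. By (F4), with high probability it sends every $x_i$ to $x_i'/\|x_i'\|$.

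We may therefore assume that the inputs are uniform on the unit sphere of $\mathbb R^D$. It remains to construct gradient maps that are $C\sqrt L$-Lipschitz on $\mathbb R^D$.

**Random features.** For $D\le q\le(Nd)^2$, draw $\omega_1,\dots,\omega_q\sim\mathcal N(0,4LI_D)$ and set
$$\Phi_0(x)=q^{-1/2}\big(\cos\langle\omega_l,x\rangle,\ \sin\langle\omega_l,x\rangle\big)_{l\le q}.$$
This map has unit norm. By (F4), it is $C\sqrt L$-Lipschitz with probability at least $1/2$.

With high probability, all inputs are at distance at least $1$ from each other. Then $\langle\Phi_0(x_i),\Phi_0(x_j)\rangle$ is an average of $q$ independent variables in $[-1,1]$ with mean $e^{-2L\|x_i-x_j\|^2}\le1/q$. By Hoeffding's inequality, a union bound and Fubini's theorem, we can fix the $\omega_l$ so that $\Phi_0$ is $C\sqrt L$-Lipschitz and, with high probability,
$$\max_{i\ne j}|\langle\Phi_0(x_i),\Phi_0(x_j)\rangle|\le\delta^2:=C\sqrt{L/q}. \tag{6}$$
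The model $\langle a,\Phi_0(x)\rangle$ with $\|a\|\le1$ proves part 1.

**The model.** Since $q\ge D\ge CL$, we may assume $\delta$ is below any prescribed constant. For a number $M\le N$ chosen below, let
$$\operatorname{smax}_{l}t_l=\tau\log\sum_{l\le M}e^{t_l/\tau},\qquad\tau=\frac\delta{10L}.$$
This function exceeds the maximum by between $0$ and $\delta/10$, and is 1-Lipschitz in the sup norm. Define
$$g_w(x)=\langle a,\Phi_0(x)\rangle+b\,\psi(x),$$
$$\psi(x)=\langle u_0,x\rangle+\operatorname{smax}_l\langle u_l^+,x\rangle-\operatorname{smax}_l\langle u_l^-,x\rangle.$$
The parameters $a,b,u_0,u_l^\pm$ each range over a unit ball. Thus $p=2q+1+(2M+1)D$, and (A1) holds with $R\le(Nd)^C$.

At $b=0$, the full gradient is $(\Phi_0(x),\psi(x),0)$. It has norm at least $1$, and it is $C\sqrt L$-Lipschitz because $\psi$ is 3-Lipschitz. By (6), $\eta(w)=0$ as soon as
$$y_i\psi(x_i)\ge\delta\quad\text{for all }i. \tag{7}$$

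**The weights.** For part 2, let $H=[N]$, $u_0=0$ and $z_i=x_i$.

For part 3, let $H=\{i:|\langle v,x_i\rangle|\le2\delta\}$ and $u_0=v$, and let $z_i$ be the normalized projection of $x_i$ onto $v^\perp$. Condition on all the values $\langle v,x_i\rangle$. This fixes $H$ and the labels, and leaves the $z_i$ independent and uniform on the unit sphere of $v^\perp$.

In both cases, split $H$ in index order into blocks $G_l$ of size $s=\lfloor c\min(D/L,\delta^{-2})\rfloor\ge1$, the last possibly smaller. Set
$$u_l^\pm=2\delta\sum_{j\in G_l,\ y_j=\pm1}z_j,$$
and set any unused vectors to zero. By (F4), with high probability these vectors and all their sub-sums have norm at most $C\delta\sqrt s\le1$.

Delete the term $j=i$ from $u_l^\pm$ if it is present. What remains is independent of $z_i$, and in part 3 it is orthogonal to $v$. By (F4) and a union bound, with high probability its inner product with $x_i$ has absolute value at most $C\delta\sqrt{sL/D}\le\delta/10$, for all $i$, $l$ and both signs. The deleted term contributes $2\delta\langle z_i,x_i\rangle\ge1.9\delta$. Therefore
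$$y_i\psi(x_i)\ge\begin{cases}1.8\delta-0.2\delta,&i\in H,\\ 2\delta-0.1\delta-0.2\delta,&i\notin H.\end{cases}$$
This proves (7).

**Counting parameters.** If $|H|\le h\le N$ with high probability, take $M=\lceil h/s\rceil$. Then
$$p\le C\big(q+h(L+D\delta^2)\big).$$
For part 2, take $h=N$ and $q=\lceil D+(ND)^{2/3}\rceil$. Then $ND\delta^2\le C\sqrt L\,(ND)^{2/3}$, which gives the stated bound. This also proves part 3 when $N\le D^2$, because then $N\le(ND)^{2/3}$.

For part 3 with $N>D^2$, take $q=\lceil(N^2D)^{2/5}\rceil\ge D^2$, so that $D\delta^2\le C\sqrt L$. The density of $\langle v,x\rangle$ is at most $\sqrt D$. Hence
$$\mathbb E|H|\le4N\delta\sqrt D\le CL^{1/4}q.$$
A Chernoff bound allows $h=\min(N,CL^{1/4}q)$, and so $p\le CL^{5/4}q$. ∎

### A.6 Proof of Corollary 3

Let $h_{-1}=x$, $z_l=W_lh_{l-1}$ and $h_l=\phi(z_l)$. The gradient with respect to $W_l$ is $b_lh_{l-1}^\top$, where
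$$b_\beta=\phi'(z_\beta),\qquad b_l=\phi'(z_l)\odot W_{l+1}^\top b_{l+1}.$$
All $h_l$ and $b_l$ have norm at most $1$.

Compare $(x,W)$ with $(x',W')$, and put $\Delta=\|x-x'\|+\sum_l\|W_l-W_l'\|$. Forward induction gives $\|h_l-h_l'\|\le\|z_l-z_l'\|\le\Delta$. Going backward,
$$\|b_l-b_l'\|\le\Delta+\|W_{l+1}-W_{l+1}'\|+\|b_{l+1}-b_{l+1}'\|,$$
so $\|b_l-b_l'\|\le(\beta+2)\Delta$. The full gradient therefore changes by at most $(\beta+3)^{3/2}\Delta$.

The model $g_W/\gamma$ thus satisfies (A1) with $R=\max\{\sqrt p,(\beta+3)^2/\gamma\}$. The weights in the corollary are $\Lambda$-regular for it, with $\Lambda=(\beta+3)^{3/2}/\gamma$. Theorem 1 gives two loss gradients with cosine at most $-c/\sqrt p$. Since $|g_W|\le1$, each has norm at least $\gamma/(1+e)$. ∎

## B Technical lemmas

The following facts are standard (Ledoux, 2001; Boucheron et al., 2013; Vershynin, 2018). In the first two, $A,B\subset\mathbb S$ are at distance at least $r$.

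**(F1) Concentration.** We have $\min\{\sigma(A),\sigma(B)\}\le2e^{-cdr^2}$.

**(F2) Cheeger's inequality.** Every Lipschitz $f:\mathbb S\to\mathbb R$ satisfies
$$\iint|f(x)-f(x')|\,d\sigma\,d\sigma\le\frac C{\sqrt d}\int\|\nabla_xf\|\,d\sigma.$$
Taking $f=\min\{r,\operatorname{dist}(\cdot,A)\}$ gives $\sigma((A\cup B)^c)\ge cr\sqrt d\,\sigma(A)\sigma(B)$.

**(F3) Entropy inequality.** For bounded $h$ and any law $\lambda$,
$$\mathbb E_\lambda h\le\mathrm{KL}(\lambda\|\sigma)+\log\mathbb E_\sigma e^h.$$

**(F4) Random vectors and matrices.** Let $z$ be uniform on the unit sphere of $\mathbb R^n$.

- For fixed $u$, $\Pr[|\langle u,z\rangle|>t\|u\|]\le2e^{-cnt^2}$.
- The projection of $z$ onto a fixed $j$-dimensional subspace has norm at least $\frac12\sqrt{j/n}$, except with probability $2e^{-cj}$.
- A matrix whose columns are at most $n$ independent copies of $z$ has operator norm at most $C$, except with probability $2e^{-n}$.
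- A standard Gaussian $q\times n$ matrix with $q\ge n$ has operator norm at most $C\sqrt q$, except with probability $2e^{-q}$.
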